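# The surface-to-volume ratio of space-filling curve partitions of a typical adaptive grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel codes often order the cells of an adaptive grid along a space-filling curve and give each compute unit a run of consecutive cells. Gadouleau and Weinzierl determined how large the surface-to-volume ratio of such a partition can be. We ask how large it usually is. Fix the dimension $d\ge2$ and the refinement factor $k\ge2$. Draw a grid uniformly from those with $n$ cells and depth at most $M$, and cut it every $V$ cells, starting from a random offset. For every curve and all $n$, $M$ and $V\le n$, we prove that the expected ratio has order
$$V^{-1}\big(\min\{\sqrt V,H\}+(V/H^3)^{1-1/d}\big),\qquad H=1+M-\log_{k^d}n .$$
Moreover, with probability at least $1-k^{-dM}$, every partition of every curve has surface $O(M+(V/H^3)^{1-1/d})$, where $V$ is its volume. Without a depth bound and for $1\ll V\ll n$, we also find the leading constant, counting the facets of the actual grid. In this regime, for $k=2$, the discontinuous Lebesgue order beats every face-continuous curve in every dimension. In the plane, every such curve produces at least 22% more surface, and the Hilbert curve about 39% more.

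**Key words.** Space-filling curves, domain decomposition, surface-to-volume ratio, random trees

## 1. Introduction

An adaptive Cartesian grid arises from the unit $d$-cube by repeatedly subdividing boxes into $K=k^d$ equal children. A space-filling curve (SFC) lists the resulting cells, and a run $P$ of consecutive cells is called a partition [3]. Its discrete volume $\mathrm{dv}(P)$ is its number of cells and models the work of a compute unit. Its discrete surface $\mathrm{ds}(P)$ is its number of boundary facets and models the communication.

On regular grids, SFC partitions are quasi-optimal [9, 13]:
$$\mathrm{ds}(P)\le C\,\mathrm{dv}(P)^{1-1/d}.\tag{1.1}$$
Adaptive grids can violate this bound. Gadouleau and Weinzierl [6] determined the maximum ratio $\mathrm{ds}/\mathrm{dv}$ over partitions of large depth $M$ and volume $V\gg M$. It descends a staircase whose steps are multiples of $\rho=(k^{d-1}-1)/(k^d-1)$, and it stays at or above $\rho$ until $V$ has order $k^{M(d-1)}$.

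The grids that attain this maximum concentrate their refinement on the boundary of one partition. What happens on most grids? We keep the parameters of [6], add the number $n$ of cells, and replace the maximum by an average over all grids. The answer depends on $n$ and $M$ only through the *headroom*
$$H=1+M-\log_K n\ \ge 1,$$
which counts the levels available beyond those that a regular grid of the same size would need.

Our main result, Theorem 6.1, gives the mean ratio up to factors depending only on $d$ and $k$. It holds for every curve and all $n$, $M$ and $V\le n$, and it has three regimes.

| Volume | Mean surface | Mean ratio |
|---|---|---|
| $V\le H^2$ | $\sqrt V$ | $V^{-1/2}$ |
| $H^2\le V\le H^{3+d/(d-1)}$ | $H$ | $H/V$ |
| $V\ge H^{3+d/(d-1)}$ | $(V/H^3)^{1-1/d}$ | $H^{-3(d-1)/d}\,V^{-1/d}$ |

Thus (1.1) always holds on average, and it is often pessimistic. The first regime does not depend on the dimension. In the second, the surface does not grow with the volume. The exponent of (1.1) appears only in the third, with a prefactor that decreases with the headroom.

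Theorem 5.1 shows that the staircase is also absent from the *worst* partition of almost every grid. With probability at least $1-K^{-M}$, all partitions of volume $V\gg M$ have ratio $o(1)$, for all curves at once.

The curve enters through the leading constant. Theorem 7.1 computes this constant when there is no depth bound and $1\ll V\ll n$, with surfaces counted in the actual grid. For $k=2$, Theorem 7.2 then shows that the Lebesgue (Morton) order is strictly better than every continuous curve. For $d=k=2$, the mean ratio is about $7.03/\sqrt V$ for Lebesgue, $9.77/\sqrt V$ for Hilbert, and at least $8.63/\sqrt V$ for any continuous curve.

To our knowledge, this average has not been studied. Apart from [6], the closest result on adaptive grids is Zumbusch's extension of (1.1) to certain classes of grids [14, Chapter 4]. On regular grids, Hungershöfer and Wierum [9] study worst and average cases in the plane, and Xu and Tirthapura [12] show that the Lebesgue order has nearly optimal nearest-neighbour stretch. Puech and Yahia [11] use branching processes as models of quadtrees. Square-root distances in uniform trees are classical [2]. Our analysis of a polynomial iteration near its critical parameter follows the tradition of [4, 5], and plane trees with penalised height are treated in [1]. These works on trees do not involve the adjacency of boxes.

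Section 2 outlines the argument, and Section 3 fixes the terminology. Section 4 describes the structure of a random grid. Section 5 bounds all of its partitions simultaneously, and Section 6 determines the mean ratio. Section 7 compares curves. We conclude in Section 8, and an appendix treats the Hilbert curve.

## 2. Sketch of proof strategy

A random grid has two layers. Down to some depth $\ell$ it is nearly regular. Below it lie about $H$ levels of nearly critical branching, where each node has about one child on average. A box of depth $\ell$ typically contains on the order of $H^3$ cells.

Only a fraction $1/k$ of the children of a box touch a given face. In the lower layer, the branching along a face is therefore subcritical. A box there has $O(1)$ boundary facets on average, however many cells it contains.

A partition is a union of at most $2K$ boxes per level, an observation from [6]. In the lower layer it spans about $\min\{\sqrt V,H\}$ levels, each of which contributes a constant. In the upper layer it resembles a partition of a regular grid with $V/H^3$ cells. These are the two terms of our formula.

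To make this rigorous, we obtain the uniform distribution by conditioning simpler distributions, and we bound the probability of the conditioning event from below. Any deviation that is much less likely than this event remains unlikely after conditioning.

## 3. Grids, curves and the mean ratio

Throughout, $d,k\ge2$ are fixed, $K=k^d$ and $p=1/K$. The positive constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$ and $k$.

### 3.1. Boxes and grids

We follow the terminology of [6]. The cube $\mathbb H=[0,1]^d$ is the *box* of depth $0$. Subdividing a box of depth $l$ yields $K$ children of depth $l+1$. A *grid* results from finitely many subdivisions. Its *cells* are the undivided boxes, its *nodes* are the cells and their ancestors, and its *depth* is the largest depth of a cell.

A grid with $n$ cells has
$$m=\frac{n-1}{K-1}\ \text{ subdivided nodes and }\ N=Km+1\le 2n\ \text{ nodes}.$$
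We write $|v|$ for the number of cells in a node $v$, and $g\vee g'$ for the smallest box containing $g$ and $g'$.

A *face* of a box is always $(d-1)$-dimensional. Two boxes are *adjacent* if their intersection is $(d-1)$-dimensional. An *inner facet* of a grid is the intersection of two adjacent cells. An *outer facet* is a face of a cell that lies in $\partial\mathbb H$. Every facet is a face of some cell, so there are at most $2dn$ facets.

For a node $v$, let $b(v)$ count the pairs $(g,F)$ in which $g\subseteq v$ is a cell and $F\subseteq\partial v$ is a face of $g$. For a node $w\ne\mathbb H$, let $\sigma(w)$ be the total number of cells in the siblings of $w$.

### 3.2. Curves and partitions

A *curve* $\Phi$ prescribes an order of the children of every box. Depth-first traversal then orders the cells $g_1,\dots,g_n$ of any grid. The curve is *continuous* if consecutive cells are always adjacent. The SFCs of [6] are the continuous curves, and no self-similarity is assumed. The *Lebesgue order* sorts the children of each box lexicographically by their coordinates. It is not continuous.

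A *partition* $P$ of a grid $G$ is a nonempty set of consecutive cells, and $\mathrm{dv}(P)=|P|$. Let $\mathrm{ds}(P,G)$ be the number of facets of $G$ that lie in exactly one cell of $P$. As in [6], $\mathrm{ds}(P)$ is the minimum of $\mathrm{ds}(P,G')$ over all grids $G'\supseteq P$.

The *shape* of $P$ consists of the maximal nodes all of whose cells belong to $P$. The parent of such a node contains the first or the last cell of $P$. Hence the shape has at most $2K$ boxes of each depth.

### 3.3. The mean ratio

Let $n\equiv1\pmod{K-1}$ and $1\le V\le n\le K^M$. We write $\mathbf P$ and $\mathbf E$ for the uniform distribution on grids with $n$ cells and depth at most $M$. This distribution is invariant under permuting the children of any box together with their contents.

For $2-V\le i\le n$, let $P_i$ consist of the cells $g_j$ with $i\le j<i+V$. Each residue class of $i$ modulo $V$ gives a decomposition of the grid, with possibly shorter partitions at the two ends. Averaging the total surface per cell over these $V$ decompositions gives
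$$R=\frac1{nV}\,\mathbf E\sum_i\mathrm{ds}(P_i),\qquad R^+=\frac1{nV}\,\mathbf E\sum_i\mathrm{ds}(P_i,G).$$
Clearly $R\le R^+$. All our results are trivial or vacuous for $n=1$, so we assume $n>1$.

**Application digression.** The ratio $R^+$ counts the facets of the actual grid, including those caused by refinement in neighbouring partitions. It is the one that a code exchanging data across facets experiences. The ratio $R$ uses the intrinsic surface of [6].

Let $\Lambda(V)=\sum\min\{V,|i-j|\}$, where the sum runs over the inner facets $g_i\cap g_j$.

**Lemma 3.1.** *For every grid and curve,*
$$\sum_i\mathrm{ds}(P_i,G)=2\Lambda(V)+Vb(\mathbb H),\qquad \Lambda(V)\le\sum_{w\ne\mathbb H,\ |w|\le V}b(w)\min\{V,\sigma(w)\}.$$
*In particular, $R^+$ is non-increasing in $V$ and at most $4d$.*

*Proof.* Exactly $2\min\{V,|i-j|\}$ of the partitions contain just one of $g_i$ and $g_j$, and each cell lies in $V$ partitions. This gives the identity and the last sentence.

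An inner facet $g_i\cap g_j$ is a face of one of the two cells, say $w_0$. Let $w_0\subset w_1\subset\dots\subset w_r=g_i\vee g_j$ be its successive ancestors. The facet is counted in $b(w_s)$ for every $s<r$, and
$$|i-j|\le|w_r|-1=\sum_{s<r}\sigma(w_s).$$
If $|w_s|>V$, then the terms before $s$ already sum to at least $V$. So $\min\{V,|i-j|\}$ is at most the sum of $\min\{V,\sigma(w_s)\}$ over those $s<r$ with $|w_s|\le V$. Now sum over the facets. ∎

**Lemma 3.2.** *We have $2nVR\ge\mathbf E\sum|u|$, where the sum runs over the subdivided nodes $u$ with $|u|\le V$.*

*Proof.* Let $u$ be such a node, let $v$ be a child that is neither first nor last, and let $g_i\subseteq v$. The earlier siblings of $v$ lie outside $P_i$, and the later ones lie inside it. Since $d\ge2$, the siblings of $v$ form a connected graph under adjacency. Hence an earlier and a later sibling share a face.

In any grid containing $P_i$, this face contains a boundary facet of $P_i$. The faces obtained from different ancestors of $g_i$ do not overlap. Therefore $\sum_i\mathrm{ds}(P_i)\ge\sum|v|$, summed over all such $v$. By permutation invariance, these children hold an expected fraction $(K-2)/K\ge1/2$ of the cells of $u$. ∎

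## 4. Random grids

**Rationale.** Under $\mathbf P$, different boxes are dependent. We introduce two models in which they are independent, and we determine the cost of returning from each model to $\mathbf P$.

### 4.1. Two models with independent coins

Give every box an independent coin, and subdivide a node when its coin succeeds. The coins inside any box $v$ define a grid $G_v$ of $v$, whether or not $v$ is a node of $G=G_{\mathbb H}$. We extend $b(v)$ to all boxes by evaluating it in $G_v$. Turning a failure into a success can only increase $|G_v|$ and $b(v)$.

Under the *critical law* $\mathbf P_*$, every coin succeeds with probability $p$. A grid then has probability $(1-p)z_*^m$, where $z_*=p(1-p)^{K-1}$. Conditioning on $n$ cells gives the uniform distribution $\mathbf P_\infty$ with no depth bound.

For the *tilted law* $\mathbf P_z$, with $z>0$, define
$$y_0=1,\qquad y_h=1+zy_{h-1}^K,\qquad q_h=1-1/y_h .$$
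A box of depth $M-h$ has *height* $h$, and its coin succeeds with probability $q_h$. By induction on the height, a grid of depth at most $M$ has probability $z^m/y_M$. Conditioning on $n$ cells therefore gives $\mathbf P$.

If $\mathbf P$ arises from a law $\mathbf P'$ by conditioning on an event of probability at least $e^{-D}$, then
$$\mathbf P(B)\le e^D\,\mathbf P'(B),\qquad \mathbf EX\le D+\log\mathbf E'e^X\tag{4.1}$$
for every event $B$ and random variable $X$. The second bound follows from Jensen's inequality.

The *word* of a grid lists its nodes in depth-first Lebesgue order, with the letter $K-1$ for a subdivided node and $-1$ for a cell. The subtree of a node is the factor that starts at that node and ends when its sum first reaches $-1$. By *independent letters* we mean letters equal to $K-1$ with probability $p$ and to $-1$ otherwise. They have mean zero, and they code a sequence of independent critical grids.

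We use the following standard facts [10, Chapter 6].

**(F1)** The probability that $r\ge1$ independent critical grids have $s$ subdivided nodes in total is
$$Q_r(s)=\frac r{Ks+r}\Pr\{\mathrm{Bin}(Ks+r,p)=s\}.$$
In particular, $Q_1(m)\asymp m^{-3/2}$, and a critical grid has more than $L\ge1$ nodes with probability $\asymp L^{-1/2}$. We set $Q_0(s)=\mathbf 1_{s=0}$.

**(F2)** Under $\mathbf P_\infty$, a uniformly random rotation of the word is a *bridge*, that is, $N$ independent letters conditioned to have sum $-1$. Every bridge has exactly one rotation that codes a grid.

The local limit theorem for the binomial distribution also gives the following.

**(F3)** Condition $t$ independent letters on an attainable sum of size $O(\sqrt t)$. Then any $\lceil t/2\rceil$ of them have density $O(1)$ with respect to independent letters.

### 4.2. The threshold height

Put $\theta=\sqrt k/K$. Then $p<\theta<1/2$ and $\theta k^{d-1}<1$. For $z>z_*$, let $\tau\ge1$ be the least height with $q_\tau>\theta$. Let $a_h$ be the mean of $|G_v|$ under $\mathbf P_z$ for a box $v$ of height $h$.

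**Lemma 4.1.** *Uniformly in $z>z_*$, the following hold.*

(a) *If $\tau\ge2$, then $z-z_*\asymp\tau^{-2}$.*

(b) *For $j\ge0$, we have $1-q_{\tau+j}\le e^{-cK^j}$ and $a_{\tau+j}\asymp K^j\tau^3$.*

(c) *A box $v$ of height $\tau$ satisfies $|G_v|\ge a_\tau/2$ with probability at least $c$.*

*Proof.* Write $f(y)=1+zy^K$, $\varepsilon=z-z_*$, $y_*=1/(1-p)$ and $Y=1/(1-\theta)$, so that $1<y_*<Y<2$. The strictly convex function $1+z_*y^K-y$ vanishes at $y_*$ together with its derivative. Hence $y_h$ increases to infinity, and $\tau$ is the first index with $y_\tau>Y$.

The iterates of $y\mapsto1+z_*y^K$ starting from $Y$ tend to infinity, and each exceeds $z_*$ times the $K$th power of its predecessor. Thus $y_{\tau+j}\ge e^{cK^j}$, which is the first claim in (b).

If $\tau=1$, then $a_\tau\asymp\tau^3$ and (c) are immediate. Suppose $\tau\ge2$. Then $z<1$ and $y_\tau\le C$. On $[1,y_\tau]$ we have
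$$f'\asymp1,\qquad f(y)-y\asymp\varepsilon+(y-y_*)^2.$$
Put $\Delta_h=y_{h+1}-y_h$. For $h<\tau$ and $y\in[y_h,y_{h+1}]$,
$$f(y)-y=\big(f(y)-f(y_h)\big)+(y_{h+1}-y)\asymp\Delta_h.$$
Comparing sums with integrals gives
$$\tau\asymp\int_1^{y_\tau}\frac{dy}{\varepsilon+(y-y_*)^2}\asymp\varepsilon^{-1/2},\qquad 
\sum_{h<\tau}\frac1{\Delta_h}\asymp\int_1^{y_\tau}\frac{dy}{(\varepsilon+(y-y_*)^2)^2}\asymp\tau^3.$$
This proves (a).

In a grid of height $\tau$, the mean number of nodes of height $h$ is
$$\mu_h=\prod_{i=h+1}^\tau Kq_i=\frac{y_h}{y_\tau}\prod_{i=h}^{\tau-1}f'(y_i).$$
Convexity gives $f'(y_i)\le\Delta_{i+1}/\Delta_i\le f'(y_{i+1})$. Since $\Delta_\tau\asymp1$, we obtain $\mu_h\asymp1/\Delta_h$. Consequently $a_\tau=\sum_h\mu_h(1-q_h)\asymp\tau^3$.

Count pairs of cells by their least common ancestor, and use $\mu_ha_h\le a_\tau$. This gives
$$\mathbf E_z|G_v|^2=a_\tau+(K-1)\sum_{h<\tau}\mu_ha_h^2\lesssim a_\tau^2\Big(1+\sum_{h<\tau}\Delta_h\Big)\lesssim a_\tau^2.$$
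The Paley–Zygmund inequality now yields (c).

Finally, for any $\tau$, we have $Kq_ha_{h-1}\le a_h\le Ka_{h-1}$ and $\prod_{h>\tau}q_h\ge c$. This completes (b). ∎

Call a box $u$ *rich* if $|G_u|\ge a_\tau/2$, and put $\eta=1/(32K)$.

**Lemma 4.2.** *There are constants $j_0$ and $\lambda_0>0$ such that the following hold with $h_0=\tau+j_0$.*

(a) *Let $v$ have height $h_0+j$, where $j\ge0$. Let $X_v$ count the boxes of height $h_0$ in $v$ that are not rich nodes of $G_v$. Then $\mathbf E_ze^{X_v}\le e^{\eta K^j}$.*

(b) *We have $\mathbf E_ze^{\lambda_0b(v)}\le2$ for every box of height at most $h_0$. Also $\mathbf E_*e^{\lambda_0b(v)}\le2$ for every box.*

*Proof.* (a) Let $e_i$ be the probability that a box of height $\tau+i$ is not rich. Then $1-e_i\ge q_{\tau+i}(1-e_{i-1})$, so Lemma 4.1 gives $e_i\le1-c$ for all $i$. It follows that
$$e_i\le e^{-cK^i}+e_{i-1}^K\le e^{-cK^i}+(1-c)e_{i-1}.$$
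Thus $e_i\to0$ uniformly in $z$.

The variable $X_v$ is at most the number of non-rich boxes of height $h_0$ in $v$, plus $K^i$ for each failed coin of height $h_0+i$ in $v$, for $1\le i\le j$. These contributions are independent. Hence
$$\log\mathbf E_ze^{X_v}\le K^j\Big(2e_{j_0}+\sum_{i\ge1}\exp(K^i-cK^{j_0+i})\Big).$$
This is at most $\eta K^j$ if $j_0$ is large enough.

(b) By monotonicity, we may force the coins in the top $j_0+1$ levels of $v$ to succeed and give all other coins probability $\theta$. Below these levels, the nodes along a face form a bounded number of branching processes. Each has bounded offspring with mean $\theta k^{d-1}<1$, so its total progeny has an exponential moment. Hölder's inequality combines the $2d$ faces, and we take $\lambda_0$ small. ∎

For a box $v$ of height $h_0+j$, we record two consequences:
$$\mathbf P_z(X_v>K^j/2)\le e^{-K^j/4},\qquad b(v)\le\sum_ub(u).\tag{4.2}$$
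The sum runs over the at most $2dk^{j(d-1)}$ boxes $u\subseteq v$ of height $h_0$ that touch $\partial v$. Its terms are independent.

### 4.3. The cost of conditioning

From now on, we choose $z$ so that $\mathbf P_z(|G|\ge n)=1/2$. Such a $z$ exists by continuity. We then have $q_M\ge1/2$. Since $z\le z_*$ would imply $q_M\le p$, it follows that $z>z_*$ and $\tau\le M$. Put
$$\ell=\max\{M-h_0,0\}.$$

**Lemma 4.3.** *We have $\tau\asymp H$ and $n\lesssim K^\ell H^3$. If $\ell>0$, then $n\asymp K^\ell H^3$. Moreover,*
$$\mathbf P_z(|G|=n)\ge e^{-CM}.$$

*Proof.* Markov's inequality gives $n\le2a_M\lesssim K^\ell\tau^3$. If $\ell>0$, then (4.2) shows that $|G|\ge K^\ell a_\tau/4$ with probability greater than $1/2$. So $n\gtrsim K^\ell\tau^3$ in that case.

Taking logarithms gives $H\ge\max\{1,\tau-3\log_K\tau-C\}$. It also gives $H\le\tau+C$ if $\ell>0$, and this bound is trivial if $\ell=0$. Hence $H\asymp\tau$.

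We prove the last claim in two steps. First, let $v$ have height $h$, and let $s\ge1$ satisfy $s\equiv1\pmod{K-1}$. Reveal the coins of the nodes of $G_v$ in depth-first order, and stop once $(s-1)/(K-1)$ have succeeded. This happens exactly when $|G_v|\ge s$. At that moment, at most $K$ nodes of each height are waiting to be examined. If all their coins fail, then $|G_v|=s$. Therefore
$$\mathbf P_z(|G_v|=s)\ge\Gamma_h\,\mathbf P_z(|G_v|\ge s),\qquad\Gamma_h=\prod_{i\le h}y_i^{-K}.\tag{4.3}$$

Now take the largest $h\le M$ with $y_h\le4K^M$. From $y_{i+1}\ge z_*y_i^2$ we obtain
$$\sum_{i\le h}\log y_i\le2\log y_h+h\log(1/z_*),$$
so $\Gamma_h\ge e^{-CM}$. With probability at least $3/4$, all coins of height greater than $h$ succeed. On this event, $|G|$ equals the sum $S=s_1+\dots+s_J$ of the sizes of $J=K^{M-h}$ independent grids of height $h$. In particular, both $S\ge n$ and $S<n$ have probability at least $1/4$.

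Take an independent copy $S'=s_1'+\dots+s_J'$. With probability at least $1/16$, we have $S'<n\le S$. Replace the summands of $S'$ by those of $S$, one at a time. At some step the sum passes from below $n$ to at least $n$. Every intermediate sequence has the original distribution, so
$$\mathbf P_z(s_2+\dots+s_J<n\le S)\ge\frac1{16J}.$$
Condition on $s_2,\dots,s_J$ and apply (4.3) to $s_1$. This gives $\mathbf P_z(S=n)\ge\Gamma_h/(16J)$. The coins above height $h$ are independent of $S$, and the claim follows. ∎

**Lemma 4.4.** *We have $\mathbf P_\infty(\text{depth}\le M)\ge\exp(-C(1+n/H^2))$.*

*Proof.* There are at most $z_*^{-m}/(1-p)$ grids with $n$ cells, and at least one has depth at most $M$. This settles the case of bounded $H$. We may therefore assume that $\tau\ge2$ and that $M$ is large.

By Lemma 4.3, at least $e^{-CM}z^{-m}$ of these grids have depth at most $M$. Lemma 4.1(a) then bounds the required probability below by $\exp(-CM-Cn/H^2)$. This suffices whenever $M\lesssim n/H^2$. That condition holds if $\ell>0$, because then $n/H^2\asymp K^\ell H$. It also holds if $n\ge\delta M^3$, for any fixed $\delta>0$.

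Suppose therefore that $n<\delta M^3$, and put $r=M/8$. We first claim that the partial sums of a bridge stay in $[-r,r]$ with probability at least $\exp(-C(1+n/M^2))$.

Fix a small constant $\epsilon$. If $N\le\epsilon r^2$, apply (F3) and Kolmogorov's inequality to each half of the bridge. They give probability at least $1/2$.

Otherwise, divide the word into $O(N/r^2)$ pieces with lengths between $\epsilon r^2/2$ and $\epsilon r^2$. Consider attainable values of modulus at most $\sqrt\epsilon\,r/2$ at the two ends of a piece. Independent letters join these values with probability $\gtrsim1/r$. Conditionally on doing so, they stay in $[-r,r]$ with probability at least $1/2$, by the preceding argument. Sum over the $\gtrsim r$ choices at each junction, and divide by the probability $O(1/r)$ that the total is $-1$. This proves the claim.

By (F2), all partial sums of the word of the grid are at most $M/4$ with $\mathbf P_\infty$-probability at least $\exp(-C_1(1+n/M^2))$.

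The partial sum just before a node counts the later siblings of that node and of its ancestors. For a uniformly chosen box of depth $M+1$, this count is a sum of $M+1$ independent uniform variables on $\{0,\dots,K-1\}$. It is at most $M/4$ with probability at most $e^{-c_1M}$. Each such box is a node with $\mathbf P_*$-probability $K^{-M-1}$. By (F1), a node of depth $M+1$ with partial sum at most $M/4$ therefore exists with $\mathbf P_\infty$-probability $O(n^{3/2}e^{-c_1M})$.

Take $\delta=c_1/(2C_1)$. For large $M$, the last probability is less than half of $\exp(-C_1(1+n/M^2))$. Subtracting it and using $H\le M+1$ completes the proof. ∎

## 5. The partitions of a typical grid

**Rationale.** Over all curves together, only $e^{O(M)}$ regions can be occupied by a partition. This matches the cost in Lemma 4.3, so we can control all of them at once.

**Theorem 5.1.** *With $\mathbf P$-probability at least $1-K^{-M}$, every partition $P$ of every curve satisfies*
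$$\mathrm{ds}(P,G)\lesssim M+\big(\mathrm{dv}(P)/H^3\big)^{1-1/d}.$$

*Proof.* We work under $\mathbf P_z$. The region $\Omega$ occupied by a partition is determined by its first cell, its last cell, and the orders of the children of their proper ancestors. There are at most $e^{CM}$ choices of these data.

Fix one choice. Subdivide these ancestors and all boxes of depth less than $\ell$. Let $\mathcal X$ consist of the resulting boxes that meet $\partial\Omega$ in a $(d-1)$-dimensional set. They do not overlap, they have height at most $h_0$, and their interiors avoid $\partial\Omega$.

Suppose the data come from a partition $P$ of $G$. Forcing all coins of depth less than $\ell$ to succeed can only increase the number of facets on $\partial\Omega$. After this change, each such facet is a face of a cell of $G_x$ lying on $\partial x$, for some $x\in\mathcal X$. Thus
$$\mathrm{ds}(P,G)\le\sum_{x\in\mathcal X}b(x).$$
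The summands are independent. Let $C'$ be any constant. By Lemma 4.2(b) and a union bound, the sum is $O(|\mathcal X|+M)$ for all choices of data, except with probability $e^{-C'M}$.

At most $2KM$ boxes in $\mathcal X$ have depth greater than $\ell$. The shape boxes of depth greater than $\ell$ lie in at most two boxes of depth $\ell$. The boundary of a shape box of depth $\ell-i$, with $i\ge0$, meets $O(k^{i(d-1)})$ boxes of depth $\ell$. Since there are at most $2K$ shape boxes per depth,
$$|\mathcal X|\lesssim M+k^{j(d-1)},$$
where $\ell-j$ is the least depth in the shape. The second term is needed only if $j\ge0$.

Let $C''$ be a large constant. If $K^j<C''M$, the second term is $O(M)$. By (4.2), except with probability $e^{-C'M}$, every box $v$ of depth $\ell-j$ with $K^j\ge C''M$ satisfies $|G_v|\gtrsim K^jH^3$. On this event, the remaining case gives $K^j\lesssim\mathrm{dv}(P)/H^3$, which is the desired bound.

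Finally, take $C'$ large and apply (4.1) with Lemma 4.3. ∎

## 6. Mean surface-to-volume ratio

**Theorem 6.1 (Mean surface-to-volume ratio).** *For every curve, and all $n\equiv1\pmod{K-1}$ and $1\le V\le n\le K^M$,*
$$R\asymp R^+\asymp\frac1V\Big(\min\{\sqrt V,H\}+\big(V/H^3\big)^{1-1/d}\Big).$$

The proof has five steps. The first shows that short stretches of the word are controlled by independent letters despite the depth bound. The next two bound $R^+$ from above, and the last two bound $R$ from below.

### Step 1: Local statistics

**Lemma 6.2.** *Let $L\le\min\{N/2,H^2\}$. Let $F\ge0$ be a function of $L$ letters such that $e^F$ has mean at most $2$ for independent letters. Let $F_i$ be its value on the $L$ letters starting at position $i$ of the word, read cyclically. Then $\mathbf E\sum_iF_i\le C_2N$ for a constant $C_2$.*

*Proof.* Put $J=\lfloor N/(2L)\rfloor$ and $Y_i=F_i+F_{i+L}+\dots+F_{i+(J-1)L}$. The average $\bar Y=(J/N)\sum_iF_i$ of the $Y_i$ is invariant under rotation. By (F2), convexity and (F3), we have $\mathbf E_\infty e^{\bar Y}\le C2^J$. Lemma 4.4 and (4.1) then give $\mathbf E\bar Y\lesssim1+n/H^2+J\lesssim J$. ∎

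### Step 2: The upper bound for $V\le H^2$

We show that $R^+\lesssim V^{-1/2}$. By the last sentence of Lemma 3.1, we may reduce $V$ by a constant factor. So assume $L:=3V\le\min\{N/2,H^2\}$.

Apply (4.1) to $\mathbf P_*$, using (F1) and Lemmas 4.2(b) and 4.4. This gives
$$\mathbf Eb(\mathbb H)\lesssim1+\log n+n/H^2\lesssim n/\sqrt V.\tag{6.1}$$
It remains to prove $\mathbf E\Lambda(V)\lesssim n\sqrt V$.

The bound on $\Lambda$ in Lemma 3.1 does not depend on the curve. Reflection through the centre of $\mathbb H$ preserves $\mathbf P$ and $b$, and it reverses the Lebesgue order. At the cost of a factor $2$ in expectation, we may thus replace $\sigma(w)$ by the number $\sigma^-(w)$ of cells in the siblings that precede $w$ in that order.

Starting at position $i$, parse the word into successive complete grids. Let $B_i$ be the sum of $b$ over those completed within $L$ letters. If $|w|\le V$, then the subtree of $w$ has at most $2V$ letters. It is one of the grids counted in $B_i$ for each of the $\min\{V,\sigma^-(w)\}$ positions $i$ immediately before $w$. Therefore $\mathbf E\Lambda(V)\le2\,\mathbf E\sum_iB_i$.

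For independent letters, the successive grids are independent critical grids. Each has more than $L$ nodes with probability $\alpha\gtrsim L^{-1/2}$. Take $\lambda=\lambda_0\alpha/2$. Lemma 4.2(b) and convexity give $\mathbf E_*e^{\lambda b}\le1+\alpha/2$, so
$$\mathbf E_*\big[e^{\lambda b};\ \text{at most }L\text{ nodes}\big]\le1-\alpha/2.$$
Stop at the first grid with more than $L$ nodes. This bounds the mean of $e^{\lambda B_i}$ by $\sum_{r\ge0}(1-\alpha/2)^r\alpha=2$. Lemma 6.2 now gives $\mathbf E\sum_iB_i\lesssim N\sqrt L$.

### Step 3: The upper bound for larger $V$

We show that $VR^+\lesssim H+(V/H^3)^{1-1/d}$. If $M\lesssim H$, this follows from Theorem 5.1, since every surface is at most $2dK^M$. We may therefore assume that $M$ is large and $h_0\le M/10$. Then $\ell\ge0.9M$ and $n\asymp K^\ell H^3$.

Put $t=\lceil0.8M\rceil$. We split the terms $b(w)\min\{V,\sigma(w)\}$ of Lemma 3.1 according to whether $w$ has depth at most $t$. We use the geometric series estimate
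$$\sum_{j\ge0}k^{j(d-1)}\min\{K^{\ell-j}V,n\}\lesssim n\,(V/H^3)^{1-1/d}.\tag{6.2}$$

*Depth at most $t$.* By (4.2) and Lemma 4.2(b), a box of depth $\ell-j$ satisfies $b(w)\le Ck^{j(d-1)}$, except with $\mathbf P_z$-probability $\exp(-k^{j(d-1)})$. Here $j\ge0.1M-1$. By Lemma 4.3, all these bounds hold simultaneously, except with $\mathbf P$-probability $K^{-M}$. The exceptional event contributes $O(1)$ to $VR^+$.

The values $\sigma(w)$ at any one depth sum to at most $Kn$. Outside the exceptional event, these terms and the term $Vb(\mathbb H)$ therefore sum to at most a constant times (6.2).

*Depth greater than $t$.* These terms sum to at most $\sum_uZ_u$. Here $u$ runs over the boxes of depth $t$, and $Z_u$ is the corresponding sum in $G_u$. Under $\mathbf P_z$, the $Z_u$ are independent and bounded by $Z_{\max}=CMK^{0.4M}$. Apply (4.1) to $\sum_uZ_u/Z_{\max}$, using $e^x\le1+2x$ on $[0,1]$. We get
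$$\mathbf E\sum_uZ_u\le2\,\mathbf E_z\sum_uZ_u+CMZ_{\max},$$
and the last term is $O(n)$.

Let $\nu_l\le K^l$ be the mean number of nodes of depth $l$ in all the $G_u$ together. Then $\nu_la_{M-l}\le K^ta_{M-t}\lesssim n$. Given that the parent of $w$ is subdivided, $b(w)$ and $\sigma(w)$ are independent, and $\sigma(w)$ has mean $(K-1)a_{M-l}$. Depth $l$ thus contributes at most
$$C\,\mathbf E_zb(w)\,\min\{K^lV,n\}.$$
For each of the $O(H)$ depths $l\ge\ell$, this is $O(n)$. For $l=\ell-j$, we have $\mathbf E_zb(w)\lesssim k^{j(d-1)}$, and (6.2) applies. This completes the upper bound.

### Step 4: The lower bound $\min\{\sqrt V,H\}$

Let $L$ be the largest integer with $2L+1\le\min\{V,H^2,N/2\}$. Then $L+1\asymp\min\{V,H^2\}$. If $L$ is bounded, the trivial estimate $VR\ge1$ suffices, so let $L$ be large.

Consider letters $\xi_{-L},\dots,\xi_L$ and put $x=\epsilon\sqrt L$. Call position $0$ *good* if
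$$\max_{j\le L}(\xi_{-j}+\dots+\xi_{-1})\ge x\qquad\text{and}\qquad\min_{j\le L}(\xi_0+\dots+\xi_j)<-x.$$
The backward sums increase by at most $K-1$ per step. At a good position, they therefore have at least $\lfloor x/(K-1)\rfloor$ strict records with values in $(0,x]$.

If a record occurs at $j$, then all partial sums from $-j$ up to $-1$ are positive. So the node at position $-j$ is subdivided, and its subtree contains position $0$. By the second condition, that subtree ends no later than position $L$. Hence each good position lies in $\gtrsim\epsilon\sqrt L$ subtrees of subdivided nodes with at most $V$ cells. Reading cyclically creates no additional subtrees, because the subtree starting at a given position is unique.

By Donsker's theorem, we can choose a constant $\epsilon>0$ so that, for large $L$, independent letters fail to be good with probability at most $e^{-2C_2}$. Apply Lemma 6.2 to $2C_2$ times the indicator of failure. It shows that, on average, at least half of the positions are good.

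The subtree of a node $u$ has at most $2|u|$ letters. Lemma 3.2 therefore gives $VR\gtrsim\sqrt L$.

### Step 5: The lower bound $(V/H^3)^{1-1/d}$

By Step 4, we may assume that $V/H^3\ge C_3H$ for a large constant $C_3$. Lemma 4.3 then gives $\ell>0$, $n\asymp K^\ell H^3$ and $K^\ell\gtrsim C_3H$. Since $M\lesssim H+\ell$, the cost $CM$ in that lemma is at most $\eta K^\ell$.

By (4.1) and Lemma 4.2(a), we have $\mathbf EX_{\mathbb H}\le2\eta K^\ell$. Thus $X_{\mathbb H}\le4\eta K^\ell$ with probability at least $1/2$.

Take the largest $j$ with $K^{\ell-j}\ge4n/V$. Then $1\le j\le\ell$ and $K^j\asymp V/H^3$. Call a box $u$ of depth $\ell-j$ *useful* if

- in each child of $u$, at least half of the boxes of depth $\ell$ are rich nodes of $G$; and
- $|u|\le V$.

Suppose $X_{\mathbb H}\le4\eta K^\ell$. Then at most $8K\eta K^{\ell-j}=K^{\ell-j}/4$ boxes violate the first condition. At most $n/V\le K^{\ell-j}/4$ nodes violate the second. The expected number of useful boxes is therefore at least $K^{\ell-j}/4$.

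Let $u$ be useful, with first child $x$ and second child $v$. Since $d\ge2$, the box $x$ is adjacent to some sibling $x'\ne v$. There are $|v|\gtrsim K^jH^3$ partitions $P_i$ with $g_i\subseteq v$. Each contains $x'$ and avoids $x$. Its surface is thus at least the number of nodes of depth $\ell$ in $x'$ that touch the face $x\cap x'$.

Permutations of children inside $x'$ preserve $\mathbf P$ and the usefulness of $u$. They act transitively on the boxes of depth $\ell$ in $x'$. Given that $u$ is useful, the expected number of nodes along that face is therefore at least $\tfrac12k^{(j-1)(d-1)}$. Summing over $u$ gives
$$nVR\gtrsim K^{\ell-j}\cdot K^jH^3\cdot k^{j(d-1)}\asymp n\,(V/H^3)^{1-1/d}.$$
This completes the proof of Theorem 6.1. ∎

## 7. The influence of the curve

**Rationale.** Two adjacent cells are usually far apart along the curve because a single box between them contains very many cells. The leading constant should therefore count the boxes that a curve visits between adjacent cells.

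### 7.1. The leading constant

Let $g$ and $g'$ be adjacent boxes. In the coarsest grid having both as cells, call the cells strictly between them along the curve their *intermediate boxes*. For a box $u$, define
$$\kappa(u)=\sum_{\{g,g'\}}\mathbf P_*(g,g'\text{ are cells}\mid u\text{ is subdivided})\cdot\#\{\text{children of }u\text{ intermediate for }g,g'\}.$$
Only facets on the boundary of a child of $u$ contribute, so $\kappa(u)\lesssim1$ by Lemma 4.2(b). Let $\kappa_l$ be the average of $\kappa(u)$ over the boxes of depth $l$, and put
$$\bar\kappa=\sum_{l\ge0}\psi_l\kappa_l,\qquad\psi_l=\frac{(K-1)l}{Km}\exp\Big(-\frac{(K-1)l^2}{2Km}\Big).$$
If $\kappa_l$ converges as $l\to\infty$, then $\bar\kappa$ has the same limit as $n\to\infty$.

**Theorem 7.1.** *Let $M\ge n$, so that the depth bound is vacuous. As $V\to\infty$ and $V/n\to0$, uniformly over all curves,*
$$R^+=\frac{8\bar\kappa+o(1)}{(K-1)\sqrt{2\pi KV}}.$$

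*Proof.* As in (6.1), $\mathbf Eb(\mathbb H)\lesssim\log n$, which is negligible. We evaluate $\mathbf E\Lambda(V)$.

The *type* of an adjacent pair is its position relative to $g\vee g'$. Let $l$ be the depth of $g\vee g'$. Let $t$ be the number of proper ancestors of $g$ or $g'$ that are contained in $g\vee g'$. There are $O(tk^{(d-1)t})$ types with a given $t$, so $p^t$ times any polynomial in $t$ is summable over the types.

Subdividing all proper ancestors of $g$ and $g'$ leaves these two boxes, $\nu\le Kt$ intermediate boxes, and $r=(K-1)(l+t)-1-\nu$ other boxes. If the intermediate boxes contain $s$ subdivided nodes, then $g$ and $g'$ are $1+\nu+(K-1)s$ places apart. Hence
$$\mathbf E\Lambda(V)=\sum_{\text{types}}p^t(1-p)^2\sum_l\operatorname*{avg}\sum_s\min\{V,1+\nu+(K-1)s\}\,Q_\nu(s)\,\frac{Q_r(m-l-t-s)}{Q_1(m)}.\tag{7.1}$$
The average is over the $K^l$ positions of $g\vee g'$, on which $\nu$ may depend.

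For $r_0\ge0$, we use the identity
$$\sum_lQ_{r_0+(K-1)l}(j-l)=\Pr\{\mathrm{Bin}(Kj+r_0,p)=j\}.\tag{7.2}$$
It is the probabilistic form of $[z^j]\,y^{r_0}/(1-Kzy^{K-1})=\binom{Kj+r_0}{j}$, where $y=1+zy^K$ [7, Section 5.4].

For fixed $\nu$ and $s$, identity (7.2) bounds the sum over $l$ of the last factor in (7.1) by $Cm^{3/2}(m-t-s+1)^{-1/2}$. Also $Q_\nu(s)\lesssim t(s+1)^{-3/2}$. Summing over $s$ and the possible values of $\nu$, a type contributes $O(p^tt^4m\sqrt V)$. By dominated convergence, we may treat each type separately. For a fixed type, the same bounds show that the terms with $s>\sqrt{Vm}$ contribute $o(m\sqrt V)$.

Let $s\le\sqrt{Vm}$. By (F1) and the local limit theorem,
$$Q_r(m-l-t-s)/Q_1(m)\sim Km\,\psi_l,$$
uniformly for $l/\sqrt m$ in compact subsets of $(0,\infty)$. By (7.2), the sums of both sides over $l$ are asymptotic to $Km$. Their total absolute difference is therefore $o(m)$.

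Next, $Q_\nu(s)\sim\nu s^{-3/2}/\sqrt{2\pi K(K-1)}$ for fixed $\nu\ge1$. Consequently,
$$\sum_{s\le\sqrt{Vm}}\min\{V,1+\nu+(K-1)s\}\,Q_\nu(s)=(4\nu+o(1))\sqrt{V/(2\pi K)},$$
which also holds for $\nu=0$. Since $K^{-l}p^t(1-p)^2$ is the critical probability that $g$ and $g'$ are cells, we obtain
$$\mathbf E\Lambda(V)=4Km\sqrt{\frac V{2\pi K}}\,\Big(\sum_{\{g,g'\}}\psi_l\,\nu\,\mathbf P_*(g,g'\text{ are cells})+o(1)\Big).$$

Assign each intermediate box to its parent $u$, whose depth lies between $l$ and $l+t$. Since $\sum_l|\psi_{l+1}-\psi_l|\to0$, replacing $\psi_l$ by $\psi_{\mathrm{depth}(u)}$ changes the sum by $o(1)$. The box $u$ is subdivided with probability $p^{\mathrm{depth}(u)+1}$, so the sum becomes $p\bar\kappa$. Lemma 3.1 and $n\sim(K-1)m$ finish the proof. ∎

### 7.2. The Lebesgue order against continuous curves

We write the superscript $\mathrm L$ for the Lebesgue order.

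**Theorem 7.2.** *Let $k=2$ and $d\ge2$. Every continuous curve satisfies $\kappa(u)\ge\kappa^{\mathrm L}(u)+3$ for every box $u$ disjoint from $\partial\mathbb H$. In the regime of Theorem 7.1, its ratio $R^+$ therefore exceeds that of the Lebesgue order by a factor bounded away from $1$. For $d=2$, in that regime,*
$$\sqrt{2\pi V}\,R^+\ \begin{cases}\to864/49&\text{for the Lebesgue order},\\ \ge1060/49-o(1)&\text{for every continuous curve},\\ \to17996/735&\text{for the Hilbert curve}.\end{cases}$$

*Proof.* We first count facets. A critical grid has on average
$$\beta=(1-p)\sum_{a\ge0}2^{-a}=2(1-p)$$
cells along a given face. Now consider the common face of two independent critical grids. A piece of relative depth $a$ is split when at least one of the two boxes beside it is subdivided. The mean number of facets is therefore
$$\omega_0=1+\Big(\frac K2-1\Big)\sum_{a\ge0}\Big(\frac K2\Big)^a\big(2p^{a+1}-p^{2a+2}\big)=3-\frac4K-\frac{K-2}{K(2K-1)}.$$
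In particular, $0<\omega_0-\beta<1$.

Let $F$ be a face of $u$, let $u'$ be the box of equal size across $F$, and let $s(F)=\mathrm{depth}(u)-\mathrm{depth}(u\vee u')$. Given that $u$ is subdivided, $u'$ is subdivided with probability $p^{s(F)}$. Each child of $u$ on $F$ thus has on average $\omega_{s(F)}$ facets in $F$, where
$$\omega_s=\beta+p^s(\omega_0-\beta).$$
In each coordinate direction $i$, one face of $u$ has $s=1$ and the other has $s\ge2$. The mean $\bar\omega_i$ of their two weights therefore satisfies
$$\omega_-:=\frac{\omega_1+\beta}2\le\bar\omega_i\le\omega_+:=\frac{\omega_1+\omega_2}2\le\omega_0.$$

Identify the children of $u$ with the vertices of the $d$-cube graph, and let $\chi(x)\in\{0,\dots,K-1\}$ be the position of $x$ along the curve. Put
$$A=\sum_{\text{edges }xx'}|\chi(x)-\chi(x')|,\qquad A_0=K(K-1)/2.$$
Let $D_i$ be the sum of $\chi(\text{upper end})-\chi(\text{lower end})$ over the edges in direction $i$.

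A facet between children $x$ and $x'$ has $|\chi(x)-\chi(x')|-1$ intermediate children. A facet of $x$ on a face of $u$ has $\chi(x)$ intermediate children if the outside neighbour precedes $u$, and $K-1-\chi(x)$ otherwise. Summed over the children on a face in direction $i$, either count gives $(A_0\pm D_i)/2$. Hence
$$\kappa(u)\ge\omega_0\Big(A-\frac{dK}2\Big)+\sum_i\bar\omega_i\,(A_0-|D_i|).\tag{7.3}$$
In the Lebesgue order, every $D_i$ is positive, lower neighbours come earlier and upper neighbours come later. So (7.3) is an equality, with $A=\sum_iD_i=A_0$.

For a continuous curve, $\chi$ describes a Hamiltonian path. Suppose it takes $n_i$ steps in direction $i$. These steps alternate in sign, so at least $\lfloor n_i/2\rfloor$ of them cancel against other terms of $D_i$. Thus
$$\sum_i|D_i|\le A-\gamma,\qquad\gamma=2\sum_i\lfloor n_i/2\rfloor\ge K-1-d.$$
Harper's theorem [8] states that $A\ge A_0$ for every numbering of the $d$-cube by $0,\dots,K-1$. Subtracting the Lebesgue value from (7.3), we obtain
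$$\begin{aligned}\kappa(u)-\kappa^{\mathrm L}(u)&\ge(\omega_0-\omega_+)(A-A_0)+\omega_+\gamma-(\omega_+-\omega_-)A_0\\&\ge\gamma\beta+(\omega_0-\beta)\Big(\frac\gamma{2K}-\frac14\Big).\end{aligned}$$
If $K=4$, then $\gamma\ge2$ because it is even, and $\beta=3/2$. The bound is then at least $3$. If $K\ge8$, then $\gamma\ge4$, and the bound exceeds $3$. The fraction of boxes of depth $l$ that meet $\partial\mathbb H$ tends to zero, so Theorem 7.1 gives the comparison of ratios.

Finally, let $d=2$. Then $\beta=3/2$, $\omega_0=27/14$ and $A_0=6$. For a random box of large depth, the average of $\bar\omega_i$ tends to $\sum_{s\ge1}2^{-s}\omega_s=153/98$. Therefore
$$\kappa^{\mathrm L}_l\to2\cdot\frac{27}{14}+6\cdot\frac{153}{98}=\frac{648}{49}.$$
Theorem 7.1 reads $\sqrt{2\pi V}\,R^+=\tfrac43\bar\kappa+o(1)$, which gives the first two values. The third is computed in Appendix A. ∎

## 8. Conclusion, discussion and outlook

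The worst case of [6] is confined to an exponentially small fraction of the grids of a given size and depth bound. On average, adaptivity reduces communication. The surface grows like $\sqrt V$, then stays at order $H$, and finally follows the law for regular grids with $H^3$ cells acting as one.

The comparison of curves has a geometric reason. A continuous curve must turn back inside every box. Binary Lebesgue order never moves backwards along an edge between siblings, so it places fewer boxes between adjacent cells.

The uniform distribution is a baseline that assumes nothing about the application. Grids generated by a particular equation may be atypical, for instance when they resolve a front parallel to a coordinate plane. Our surface also counts facets only, and it does not charge for a partition being disconnected.

Theorem 6.1 leaves the constants in the second and third regimes undetermined. We have also proved the comparison of curves only without a depth bound. It would be interesting to know whether the advantage of the Lebesgue order persists across the second regime, and how a 2:1 balance condition changes the three regimes.

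## Appendix A. The Hilbert curve

Let $d=k=2$. Name the sides of a box relative to the Hilbert curve inside it. The side $\mathsf B$ contains the entry and exit corners, and $\mathsf T$ is opposite to it. Of the other two, $\mathsf L$ contains the entry and $\mathsf R$ contains the exit. Number the children $0,1,2,3$ along the curve. Each side consists of two sides of children:
$$\mathsf B=(0,\mathsf L)(3,\mathsf R),\quad \mathsf T=(1,\mathsf T)(2,\mathsf T),\quad \mathsf L=(0,\mathsf B)(1,\mathsf L),\quad \mathsf R=(2,\mathsf R)(3,\mathsf B).$$

Consider the descendants $s\ge1$ levels down that touch a side $\mathsf X$. Let $\chi_s(\mathsf X)$ be their mean position among their siblings. Induction gives
$$\chi_s(\mathsf B)=\chi_s(\mathsf T)=\tfrac32,\qquad \chi_s(\mathsf L)=\tfrac32-2^{1-s},\qquad \chi_s(\mathsf R)=\tfrac32+2^{1-s}.$$

The four interfaces between children, with the earlier child listed first, are
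$$(0,\mathsf R\mid1,\mathsf B),\quad(1,\mathsf R\mid2,\mathsf L),\quad(2,\mathsf B\mid3,\mathsf L),\quad(0,\mathsf T\mid3,\mathsf T).$$
At level $s$, the mean number of intermediate siblings is $3-\chi_s$ on an earlier side and $\chi_s$ on a later side. These eight numbers sum to $12-8\cdot2^{-s}$.

There are $4^s$ boxes $u$ lying $s$ levels below the common ancestor, and each of the eight sides is touched by $2^s$ of their children. Since $A=6$ and $\omega_s=\tfrac32+\tfrac37\,4^{-s}$,
$$\kappa_l\to2\omega_0+\sum_{s\ge1}2^{-s}\omega_s\,(12-8\cdot2^{-s})=\frac{27}7+\frac{918}{49}-\frac{148}{35}=\frac{4499}{245}.$$
Multiplying by $4/3$ gives $17996/735$, as stated in Theorem 7.2.
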